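# Condorcet Losers and Dominated Winners in Anonymous Sequential Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a better ballot or counting rule can keep strategic sequential voting from electing an undesirable alternative. There are $n$ voters with complete information and strict preferences over $m\ge3$ alternatives. Each votes once, openly, in a fixed order. We allow every deterministic anonymous voting system, with any finite set of ballots. If such a system never elects a Condorcet loser and $n\ge m^25^{m-1}$, then the last $12m^2$ voters can confine the outcome to a fixed pair of alternatives, whatever the others have voted. If a majority can impose any alternative, then on some profile each rival is preferred to the winner by at least $5n/8-2$ voters. Pareto dominated winners, in contrast, can be eliminated from every system by adding one line to the ballot, without losing anonymity or the power of a majority.

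## 1 Introduction

In a roll-call vote, each voter sees the ballots already cast and anticipates how the later voters will respond to his own. An early ballot can therefore serve as a threat, and voters may end up supporting an alternative they dislike in order to escape a worse one.

Babichenko, Dean and Tennenholtz [1] showed that sequential plurality and approval voting can elect two kinds of clearly undesirable alternatives. One is a Condorcet loser, which loses to every rival in a majority comparison. The other is a Pareto dominated alternative, to which all voters prefer the same rival. They also found that the ballot matters: with three alternatives and deterministic tie-breaking, plurality can elect a dominated alternative and approval cannot.

This raises a design question. Are these two paradoxes defects of plurality and approval, which some other ballot would repair, or do they come with the roll call itself?

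We study this question for deterministic anonymous systems, in which the result depends only on how many ballots of each kind were cast. The two paradoxes turn out to be very different. The Pareto paradox can always be repaired. In a large electorate, the Condorcet loser paradox can be avoided only by letting a few voters overrule everyone else and exclude all but two fixed alternatives.

### 1.1 Related work

Desmedt and Elkind [3] studied sequential plurality voting with abstention and showed that it can miss a Condorcet winner. Elkind [4] recently proved that a variant with restricted ballots is PSPACE-complete to solve. The Condorcet loser examples of [1] concern plurality and approval voting, with three alternatives and six or seven voters.

The closest general result we know is due to Xia and Conitzer [7]. They consider non-imposing rules with a low domination index, meaning that slightly more than half of the voters can impose any alternative. For these rules they give a profile whose winner is in the bottom two positions for almost every voter and loses all but one of its pairwise comparisons. Their argument uses the remaining pairwise victory, so it does not produce a Condorcet loser. For anonymous systems we remove this exception, and our main theorem assumes nothing about the power of majorities. We borrow their idea of a coalition with nested upper contour sets, in Claim 2.3(c).

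Other protocols behave differently. With sincere ballots, Borda's rule never elects a Condorcet loser (see [5]). With strategic voters, repeated rounds of voting and elimination can elect the Condorcet winner [2]. For games in which voters take turns deleting alternatives, see [6]. We consider a single round of ballots, and we do not treat the Condorcet winner paradox.

### 1.2 Our contribution

The first two results concern deterministic anonymous systems with $m\ge3$ alternatives.

1. If a majority can impose any alternative, then on some profile each rival is preferred to the winner by at least $5n/8-2$ voters. The winner is a Condorcet loser for every odd $n\ge9$ and every even $n\ge18$ (Theorem 3.2).
2. If $n\ge m^25^{m-1}$ and the system never elects a Condorcet loser, then the last $12m^2$ voters can always confine the outcome to one fixed pair of alternatives (Theorem 3.4). This is our main result. It implies that, for large $n$, every positional scoring rule has the paradox, including Borda's.
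3. Allowing a unanimous write-in makes any system Pareto-efficient (Theorem 4.1). This applies to all four systems of [1], including those with uniform tie-breaking.

The exception in the second result cannot be removed. We give two anonymous systems which avoid both paradoxes (Claim 3.6 and Corollary 4.2).

## 2 Model and Definitions

Let $A$ be a set of $m$ alternatives. Each of the voters $1,\dots,n$ has a strict ranking of $A$, and the list of rankings, the *profile*, is common knowledge. A *top set* of a ranking is a set whose members are all ranked above all other alternatives. We write rankings from best to worst and allow sets as entries. Thus $PyQ$ denotes any ranking with the set $P$ above $y$ and the set $Q$ below $y$.

An *anonymous voting system* consists of a finite nonempty set of ballots and a function $f$ which assigns an alternative to every multiset of $n$ ballots. Tie-breaking is part of $f$. Ballots need not be rankings, and $f$ need not be monotone or treat the alternatives symmetrically. We use $+$ for the union of multisets.

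The voters cast their ballots publicly, in the order $1,\dots,n$. Since preferences are strict, all subgame perfect equilibria have the same outcome, the *winner*. Likewise, every history has a unique *continuation outcome*. It is the next voter's favourite among the continuation outcomes that his ballots lead to.

Fix a list $\tau$ of rankings for the last $\ell$ voters. The *reduced system* $f^\tau$ assigns to each multiset of $n-\ell$ ballots its continuation outcome. It is again an anonymous system, with $n-\ell$ voters. If all values of a system lie in a set $X$, only the preferences within $X$ affect its winner, and we may regard it as a system on $X$.

**Definition 2.1.** An alternative $y$ is a *Condorcet loser* if, for every $x\ne y$, more than half of the voters prefer $x$ to $y$. A system is *loser-free* if on no profile its winner is a Condorcet loser. It is *Pareto-efficient* if on no profile all voters prefer one same alternative to its winner.

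**Definition 2.2.** A multiset $M$ of at most $n$ ballots *secures* $X\subseteq A$ if $f(M+M')\in X$ for every completion $M+M'$ to $n$ ballots. The *cost* $\kappa_f(X)$ is the least size of such a multiset, or $\infty$ if there is none. We write $\kappa_f(x)$ for $\kappa_f(\{x\})$. The system is *majoritarian* if $\kappa_f(x)\le\lfloor n/2\rfloor+1$ for every $x\in A$.

With a fixed tie-breaking order, plurality, approval and instant runoff are majoritarian. So is every anonymous rule which selects the Condorcet winner of the reported rankings when there is one.

**Claim 2.3.** *Let $g$ be an anonymous system with $N$ voters, and let $\tau$ give the rankings of the last $\ell$ of them.*

*(a) A multiset of size at most $N-\ell$ which secures $X$ in $g$ also secures $X$ in $g^\tau$.*

*(b) Suppose that $X$ is a top set of every ranking in $\tau$. If a multiset $M$ of size $N-\ell$ has a completion with value in $X$, then $g^\tau(M)\in X$. In particular, if $\kappa_g(A\setminus X)>N-\ell$, then all values of $g^\tau$ lie in $X$.*

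*(c) Let $X\subseteq X'$. Suppose that the last $\ell$ voters include two disjoint, possibly empty, groups of total size at least $\kappa_g(X)$. Suppose that $X'$ is a top set for the first group, $X$ is a top set for the second, and the whole first group votes before the second. Then all values of $g^\tau$ lie in $X'$.*

*Proof.* (a) A continuation outcome is the value of some completion.

(b) Go backwards along the given completion. Each voter has a ballot whose continuation outcome lies in $X$. Since $X$ is a top set, his best ballot also has this property.

(c) Take a smallest multiset securing $X$ and assign its ballots to distinct members of the two groups. Call a history *compliant* if every voter in it who was assigned a ballot has cast that ballot. Complete compliant histories have value in $X$.

Now go backwards. At a compliant history, a voter with no assigned ballot can reach only compliant histories, and a voter with an assigned ballot can reach at least one. Hence compliant histories have continuation outcome in $X$ once the first group has finished voting, and in $X'$ before that. Every history of the first $N-\ell$ voters is compliant. ∎

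## 3 The Condorcet Loser Paradox

Throughout this section $m\ge3$. Since the counting rule is unknown, we build the bad profile from the last voter to the first, adapting it to the rule as we go.

The key is a strategy-stealing observation about two consecutive voters. Let $P$ and $Q$ be disjoint sets. The earlier voter cannot have both a ballot that guarantees $P$ and a ballot that guarantees $Q$, because the later voter could answer one with the other.

**Proposition 3.1.** *Let $g$ be an anonymous system with $N$ voters, and partition $A$ into nonempty sets $\{y\},P,Q$. Let $s,t\ge0$ and $h\ge1$ be integers with $q:=N-s-t\ge4h$, and suppose that*
$$\kappa_g(y)\le q,\qquad \kappa_g(P)\le N-t-2h,\qquad \kappa_g(Q)\le N-s-2h.$$
*Then there is a profile on which $y$ wins and each other alternative is preferred to $y$ by $s+t+h$ voters.*

*Proof.* Choose ballots $\beta_1,\dots,\beta_q$ which together secure $y$, padding a smaller securing multiset if necessary. Put $M_i=\beta_1+\dots+\beta_i$. Once rankings have been assigned to voters $i+1,\dots,N$, let $g_i$ be the reduced system on the first $i$ voters. We maintain the property
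$$g_i(M_i)=y. \tag{1}$$
For $i=0$ it says that $y$ wins.

*The closing voters.* Among the last $s+t$ voters, give $s$ the ranking $PQy$ and $t$ the ranking $QPy$. Since $M_q$ secures $y$, property (1) holds for $i=q$.

*The pairs.* Suppose that (1) holds for some $i\ge2$. Consider the table
$$T(\beta,\gamma)=g_i(M_{i-2}+\beta+\gamma),$$
whose rows are the ballots of voter $i-1$ and whose columns are those of voter $i$. The table is symmetric, so any two rows have a common value. Hence either no row lies entirely in $P$, or no row lies entirely in $Q$.

If no row lies entirely in $P$, give voter $i-1$ the ranking $PyQ$ and voter $i$ the ranking $yQP$. Call them a *$P$-pair*. In every row voter $i$ chooses an outcome outside $P$, and in row $\beta_{i-1}$ he chooses $y$. So voter $i-1$ can obtain $y$ and cannot obtain any member of $P$. He chooses $y$, and (1) holds for $i-2$.

Otherwise no row lies entirely in $Q$. Give voter $i-1$ the ranking $QyP$ and voter $i$ the ranking $yPQ$, and call them a *$Q$-pair*. Again (1) holds for $i-2$.

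Repeat this step until there are $h$ pairs of one kind. This uses at most $4h-2$ voters. The hypotheses are unchanged when $(P,s)$ and $(Q,t)$ are exchanged, so we may assume that there are $h$ $P$-pairs and $h'<h$ $Q$-pairs.

*The remaining voters.* There are $q-2h-2h'\ge h-h'$ voters left. Call the first $h-h'$ of them the *opening voters*, and give all the others the ranking $yPQ$. These others preserve (1), since $y$ is their favourite and is available to them. Give the opening voters the ranking $QyP$. Table 1 shows the resulting profile.

| Voters | Number | Ranking |
|---|---|---|
| Opening voters | $h-h'$ | $QyP$ |
| Next voters | $q-3h-h'$ | $yPQ$ |
| $P$-pairs | $h$ pairs | $PyQ$, then $yQP$ |
| $Q$-pairs | $h'$ pairs | $QyP$, then $yPQ$ |
| Closing voters | $s$ | $PQy$ |
| Closing voters | $t$ | $QPy$ |

*Table 1: The profile in voting order, except that the two kinds of pairs may be interleaved.*

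It remains to show that the opening voters preserve (1). Apply Claim 2.3(c) with $X=P$ and $X'=P\cup\{y\}$. The first group consists of the voters with rankings $yPQ$ and $PyQ$, and the second of the closing voters with ranking $PQy$. The number of voters in neither group is
$$(h-h')+h+h'+t=2h+t,$$
so the groups have at least $\kappa_g(P)$ members in total. Therefore no ballots of the opening voters lead to an outcome in $Q$. Their best attainable outcome is $y$, and (1) holds down to $i=0$.

Each member of $P$ is preferred to $y$ by the $s+t$ closing voters and by the $h$ voters with ranking $PyQ$. Each member of $Q$ is preferred to $y$ by the closing voters and by the $(h-h')+h'=h$ voters with ranking $QyP$. ∎

**Theorem 3.2.** *Let $f$ be an anonymous system with $n$ voters and at least three alternatives. Suppose that $\kappa_f(x)\le n-r$ for every alternative $x$, where $r\ge4$ is an integer. Then for every alternative $y$ there is a profile on which $y$ wins and each other alternative is preferred to $y$ by $\lfloor5r/4\rfloor$ voters.*

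*In particular, let $f$ be majoritarian, with $n\ge9$ odd or $n\ge18$ even. Then on some profile $f$ elects a Condorcet loser, to which each rival is preferred by at least $5n/8-2$ voters.*

*Proof.* Two multisets securing different alternatives cannot fit together into $n$ ballots. Hence $2(n-r)>n$, that is, $n-r>r$. Split $A\setminus\{y\}$ into nonempty sets $P,Q$, and take
$$s=\lfloor r/2\rfloor,\qquad t=\lceil r/2\rceil,\qquad h=\lfloor r/4\rfloor.$$
Then $n-s-t\ge4h$ and $s+2h\le t+2h\le r$. So Proposition 3.1 applies, and $s+t+h=\lfloor5r/4\rfloor$.

For a majoritarian system take $r=\lfloor(n-1)/2\rfloor$, which gives $\lfloor5r/4\rfloor\ge5n/8-2$. If $n=2r+1\ge9$, then $\lfloor5r/4\rfloor\ge r+1>n/2$. If $n=2r+2\ge18$, then $\lfloor5r/4\rfloor\ge r+2>n/2$. ∎

The bound $5n/8-2$ itself holds for majoritarian systems with any $n$. The proof above gives it for $n\ge9$. For $n\le8$, let the first $\lfloor n/2\rfloor+1$ voters rank $y$ first and the others rank it last.

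For three alternatives, the constant $5/8$ cannot be raised beyond $3/4$. By Claim 2.3(c), at most half of the voters rank the winner of a majoritarian system last. So one of its two rivals is preferred to it by at most $3n/4$ voters.

We now drop all assumptions on costs. The plan is to show that a loser-free system must give majorities a certain amount of power, and then to turn that power against it using Proposition 3.1. The next claim is the first step.

**Claim 3.3.** *Let $g$ be a loser-free anonymous system with $N\ge5$ voters, and put $K=\lfloor N/2\rfloor+1$. Let $a\ne b$ be alternatives and $Z=A\setminus\{a,b\}$. Let $G$ be the reduced system obtained by giving the last two voters a ranking $Zab$. Then $\kappa_G(Z)\le K$ or $\kappa_G(b)\le K$.*

*Proof.* Suppose that both costs exceed $K$, and consider the two profiles of Table 2.

| Voters, in order | Number | Profile I | Profile II |
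|---|---|---|---|
| Group 1 | $2$ | $abZ$ | $baZ$ |
| Group 2 | $K-2$ | $Zba$ | $Zba$ |
| Group 3 | $N-K-2$ | $abZ$ | $aZb$ |
| Last two voters | $2$ | $Zab$ | $Zab$ |

*Table 2: The Condorcet loser is $b$ in Profile I and $a$ in Profile II.*

In both profiles, $K$ voters rank all of $Z$ above $a$ and $b$. In Profile I, $N-K+2\ge K$ voters prefer $a$ to $b$, so $b$ is a Condorcet loser. In Profile II, $K$ voters prefer $b$ to $a$, so $a$ is a Condorcet loser.

*Profile I.* Since $\kappa_G(Z)>K$, Claim 2.3(b), applied to $G$ and Group 3, shows that the winner is $a$ or $b$. As $g$ is loser-free, it is $a$.

Let $M$ be the ballots of Group 1 in an equilibrium. Every voter of Group 2 ranks $a$ last. If the continuation outcome at his turn is $a$, then all his ballots lead to $a$. By induction, the continuation outcome is $a$ after $M+M'$ for every choice $M'$ of ballots by Group 2. In particular, for every such $M'$ there are ballots $M''$ of Group 3 with
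$$G(M+M'+M'')=a. \tag{2}$$

*Profile II.* Group 3 still ranks $a$ first. By (2) and Claim 2.3(b), the continuation outcome after $M$ is $a$, whatever Group 2 does. Group 3 now ranks $b$ last and $\kappa_G(b)>K$, so by Claim 2.3(b) no ballots of the first $K$ voters lead to $b$.

Thus $a$ is the best outcome that Group 1 could obtain, and casting $M$ obtains it. The Condorcet loser $a$ wins, a contradiction. ∎

**Theorem 3.4.** *Let $f$ be a loser-free anonymous system with $m\ge3$ alternatives and $n\ge m^25^{m-1}$ voters. Then there are two alternatives $a,b$ such that every multiset of $n-12m^2$ ballots has a completion which elects $a$ or $b$.*

*Consequently, if the last $12m^2$ voters rank $a$ and $b$ in their first two places, then $a$ or $b$ wins, whatever the preferences of all other voters.*

*Proof.* We must find $a\ne b$ with $\kappa_f(A\setminus\{a,b\})>n-12m^2$. The last statement then follows from Claim 2.3(b). Put
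$$N=n-4m(m-1),\qquad K=\lfloor N/2\rfloor+1,\qquad h=2m^2,$$
$$q_j=N-K+5^{j-2}h\qquad(2\le j\le m).$$
The bound on $n$ gives $K\ge n/2-h\ge\frac54\,5^{m-2}h-h\ge5^{m-2}h$. Also $N-K\ge K-2$, so $q_2\ge K+2m(m-1)=\lfloor n/2\rfloor+1$. Hence
$$5h\le K\le\lfloor n/2\rfloor+1\le q_2\le\dots\le q_m\le N. \tag{3}$$

*Fixing the last voters.* Go through the $m(m-1)$ ordered pairs $(a,b)$ of distinct alternatives, starting with the system $f$. For each pair, give the last two voters of the current system a common ranking $Zab$, where $Z=A\setminus\{a,b\}$. Give the two voters before them the reverse ranking, and pass to the reduced system.

These four voters cancel in every majority comparison. So each reduced system is again loser-free, and Claim 3.3 applies at every stage. The securing multisets it provides have size at most $\lfloor n/2\rfloor+1$. By (3) and Claim 2.3(a), they remain securing through all later reductions. We end with a loser-free system $g$ with $N$ voters such that
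$$\kappa_g(A\setminus\{a,b\})\le q_2\quad\text{or}\quad\kappa_g(b)\le q_2\qquad\text{for every ordered pair }(a,b). \tag{4}$$

*Finding the pair.* We show that $\kappa_g(A\setminus\{a,b\})>q_2$ for some pair. Suppose not. We prove by induction on $j=2,\dots,m$ that
$$\kappa_g(A\setminus X)\le q_j\qquad\text{whenever }|X|=j. \tag{5}$$
For $j=m$ this is absurd, since $\kappa_g(\emptyset)=\infty$.

The case $j=2$ is our supposition. Assume (5) for some $j<m$, and suppose that $|X|=j+1$ and $\kappa_g(A\setminus X)>q_{j+1}$. Choose $y\in X$. Let the last $N-q_{j+1}$ voters of $g$ rank $X\setminus\{y\}$ first, then $y$, then $A\setminus X$. By Claim 2.3(b), the reduced system $G$, which has $q_{j+1}$ voters, takes all its values in $X$.

For each $x\in X$, apply (5) to $X\setminus\{x\}$. It gives a multiset of size at most $q_j$ securing $(A\setminus X)\cup\{x\}$ in $g$. In $G$ this multiset secures $x$. We may therefore apply Theorem 3.2 to $G$, as a system on $X$, with
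$$r=q_{j+1}-q_j=4\cdot5^{j-2}h.$$
We obtain rankings of $X$ for the first $q_{j+1}$ voters under which $y$ wins, although each other member of $X$ is preferred to $y$ by $5^{j-1}h$ of these voters. Extend these rankings by placing $A\setminus X$ on top. This does not change the winner.

Each member of $A\setminus X$ is now preferred to $y$ by $q_{j+1}\ge K$ voters. Each member of $X\setminus\{y\}$ is preferred to $y$ by
$$5^{j-1}h+(N-q_{j+1})=K$$
voters. So $g$ elects a Condorcet loser, a contradiction. This completes the induction, and shows that a pair with $\kappa_g(A\setminus\{a,b\})>q_2$ exists.

*Few voters can enforce the pair.* Fix such a pair and put $Z=A\setminus\{a,b\}$. Applying (4) in both orders gives $\kappa_g(a)\le q_2$ and $\kappa_g(b)\le q_2$.

Suppose that $\kappa_f(Z)\le n-12m^2$. Since $n-12m^2\le N-4h$, Claim 2.3(a) gives $\kappa_g(Z)\le N-4h$. Apply Proposition 3.1 to $g$ with
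$$y=a,\qquad P=\{b\},\qquad Q=Z,\qquad s=2h,\qquad t=K-3h.$$
Its hypotheses hold: by (3) we have $t\ge0$ and $q_2\ge4h$, and
$$N-s-t=N-t-2h=q_2,\qquad N-s-2h=N-4h.$$
We obtain a profile on which $a$ wins and each rival is preferred to it by $s+t+h=K$ voters. This contradicts the fact that $g$ is loser-free. Hence $\kappa_f(Z)>n-12m^2$. ∎

**Corollary 3.5.** *Let $m\ge3$ and $n\ge m^25^m$. Every positional scoring rule with scores $w_1\ge\dots\ge w_m$, $w_1>w_m$, and a fixed tie-breaking order elects a Condorcet loser on some profile.*

*Proof.* Fix $x\in A$ and put $u=\lfloor n/m\rfloor+1$. Take $m-1$ rankings which put $x$ first and rotate the other alternatives cyclically, and cast $u$ copies of each. Then $x$ leads each rival by at least $u(w_1-w_m)$ points, and fewer than $u$ ballots remain. Hence
$$\kappa_f(x)\le(m-1)u\le n-n/m+m\le n-12m^2,$$
where we used $n\ge13m^3$. This holds for every $x$, so no pair satisfies the conclusion of Theorem 3.4. ∎

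The next example shows that loser-free anonymous systems exist. It also explains why Theorem 3.4 speaks of the *last* voters: in this system even the first half of the electorate cannot exclude an alternative.

**Claim 3.6.** *For every $n\ge2$ there is a loser-free, Pareto-efficient anonymous system in which no $\lfloor n/2\rfloor$ ballots secure a proper subset of $A$.*

*Proof.* Number the rankings by the residues modulo $m!$. A ballot contains a residue and may also veto one alternative. The sum of the residues determines a ranking. Its first alternative is elected unless more than half of the ballots veto it, in which case its second alternative is elected. Any $\lfloor n/2\rfloor$ ballots can be completed, with no further vetoes and a suitable sum, to elect any alternative.

Let $a$ and $b$ be the last voter's first and second choices. He controls the sum. He therefore obtains $a$ unless more than $n/2$ earlier ballots veto $a$, and in that case he obtains $b$. The other voters thus face a vote between two outcomes. By Claim 2.3(c), $b$ wins if more than half of all voters prefer it to $a$, and $a$ wins otherwise.

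In either case the winner is not a Condorcet loser. Nothing dominates $a$, since the last voter ranks it first. Only $a$ could dominate $b$, and it does not when $b$ wins. ∎

Anonymity cannot be dropped from Theorem 3.4. Let Voter 1 name a challenger to a fixed status quo, and let all voters, starting with him, choose between the two by majority, with ties going to the status quo. The winner beats or ties the other contender, so it is never a Condorcet loser. Yet the first $\lfloor n/2\rfloor+1$ voters can impose any alternative.

## 4 Pareto-efficiency

We now show that the Pareto paradox can be removed without giving up majority rule. To include uniform tie-breaking, we let the system $f$ take values in any finite set $\Omega$ of outcomes, on which each voter $i$ has a strict order $\succ_i$. For deterministic systems $\Omega=A$.

For the uniform tie-breaking of [1], $\Omega$ consists of the nonempty sets of tied winners. A voter compares such sets by the probability of electing his first choice, then by that of electing his second choice, and so on.

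The *write-in extension* $f^+$ adds one line to each ballot. The voter may leave it blank or write an outcome on it. If all $n$ voters write the same outcome, that outcome is chosen. Otherwise the extra lines are ignored and $f$ is applied.

If $f$ is anonymous, so is $f^+$. A nonempty multiset which secures a set in $f$ also secures it in $f^+$ when its extra lines are left blank. In particular, the extension of a majoritarian system is majoritarian.

**Theorem 4.1.** *For every system $f$ and every profile, no outcome is preferred by all voters to the equilibrium outcome of $f^+$. In particular, for plurality or approval voting with deterministic or uniform tie-breaking, the winning set of $f^+$ never contains a Pareto dominated alternative.*

*Proof.* For a history $H$ of ordinary ballots, let $V(H)$ be its continuation outcome under $f$. Call an outcome $z$ *acceptable at* $H=(\beta_1,\dots,\beta_i)$ if there are ballots $\beta_{i+1},\dots,\beta_n$ such that
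$$z\succeq_j V(\beta_1,\dots,\beta_{j-1})\qquad\text{for every }j=i+1,\dots,n.$$

In $f^+$, once a line has been left blank or two lines disagree, the remaining game is that of $f$. For $H$ of length $i\ge1$, let $V_z(H)$ be the continuation outcome under $f^+$ when the ordinary ballots are $H$ and all $i$ lines read $z$. We claim that
$$V_z(H)=\begin{cases}z&\text{if $z$ is acceptable at $H$,}\\ V(H)&\text{otherwise.}\end{cases} \tag{6}$$

This is clear for $i=n$. Let $i<n$ and assume (6) for longer histories. By leaving his line blank, voter $i+1$ can obtain any of the outcomes $V(H,\beta)$, the best of which is $V(H)$. The only further outcome he might obtain is $z$, and writing $z$ yields it when $z$ is acceptable at some $(H,\beta)$. So he obtains $z$ if such a $\beta$ exists and $z\succeq_{i+1}V(H)$, and he obtains $V(H)$ otherwise. These two conditions together say that $z$ is acceptable at $H$. This proves (6).

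Now consider Voter 1. By (6), the outcomes he can obtain are the $V(\beta)$ and the outcomes acceptable at some one-ballot history. The best of the former, $V(\emptyset)$, is acceptable at the empty history, as an equilibrium path of $f$ shows. Hence the equilibrium outcome of $f^+$ is Voter 1's favourite among the outcomes acceptable at the empty history.

If all voters preferred some $z'$ to this outcome, the same sequence of ballots would show that $z'$ is acceptable. This contradicts Voter 1's choice, and proves the first statement.

It remains to treat uniform tie-breaking. Suppose that the winning set $S$ contains an alternative $y$ which is dominated by $x$. If $x\notin S$, every voter prefers the set obtained by replacing $y$ with $x$. If $x\in S$, then $y$ is nobody's favourite in $S$, and every voter prefers $S\setminus\{y\}$. Both cases contradict the first statement. ∎

The extension also gives a simple system which avoids both paradoxes. It pays the price required by Theorem 3.4, since a single blank line confines the outcome to a fixed pair.

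**Corollary 4.2.** *Let $f$ be majority voting between two fixed alternatives $a,b\in A$, with ties going to $a$, and allow any alternative in $A$ as a write-in. Then $f^+$ is anonymous, Pareto-efficient and loser-free.*

*Proof.* Only the last property needs proof. By the proof of Theorem 4.1, the winner $z$ is acceptable at the empty history.

If $z\notin\{a,b\}$, every voter prefers $z$ to at least one of $a$ and $b$. Any two strict majorities intersect, so $a$ and $b$ cannot both beat $z$.

If $z\in\{a,b\}$, suppose that a strict majority prefers the other member $z'$ of the pair. At the turn of the first voter of this majority, the continuation outcome under $f$ is $z'$ after every history, by Claim 2.3(c). He prefers $z'$ to $z$, so $z$ is not acceptable, a contradiction. ∎

We do not know whether $12m^2$ in Theorem 3.4 can be replaced by an absolute constant, or whether the exponential bound on $n$ is needed. We also leave open whether a non-anonymous system can be loser-free while allowing *every* majority to impose any alternative.

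## References

[1] Y. Babichenko, O. Dean and M. Tennenholtz. Paradoxes in sequential voting. arXiv:1807.03979, 2018.

[2] P. K. Bag, H. Sabourian and E. Winter. Multi-stage voting, sequential elimination and Condorcet consistency. *Journal of Economic Theory* 144, 2009.

[3] Y. Desmedt and E. Elkind. Equilibria of plurality voting with abstentions. In *Proceedings of the 11th ACM Conference on Electronic Commerce*, 347–356, 2010.

[4] E. Elkind. Subgame-perfect Nash equilibria of plurality voting with abstention: a PSPACE-completeness result for restricted ballots. arXiv:2609.24292, 2026.

[5] P. C. Fishburn and W. V. Gehrlein. Borda's rule, positional voting, and Condorcet's simple majority principle. *Public Choice* 28, 1976.

[6] U. Pavloff, T. Cazenave and J. Lang. Sequential elimination voting games. arXiv:2210.08844, 2022.

[7] L. Xia and V. Conitzer. Stackelberg voting games: computational aspects and paradoxes. In *Proceedings of the 24th AAAI Conference on Artificial Intelligence*, 921–926, 2010.
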